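# How Much Coverage Can Merging Cost? Sharp Worst-Case Bounds for Refine-and-Merge Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

LoBoost (Santos et al., 2026) refines the leaf partition of a boosted ensemble until its cells are undersized, merges these cells, and computes a conformal quantile in each group. The groups are large and never depend on the calibration responses, so one might expect nearly nominal marginal coverage. We show that this can fail, and we determine the worst case over all merging rules. For i.i.d. data, $\alpha\le0.1$, and a minimum group size that diverges but is $o(n)$, the worst-case marginal coverage converges to an explicit Poisson-process functional $\Gamma(\alpha)$. We have $0.4<\Gamma(0.1)<0.5$, and $\Gamma(\alpha)$ rises only to $0.7015\ldots$ as $\alpha\to0$. The limit is the same whether or not merging may use the responses. The extremal example uses a prescribed tree and adversarial tie-breaking, but undercoverage also occurs with ordinary tie-breaking and ensembles trained by gradient boosting. If each cell is represented by its lexicographically largest observation, LoBoost can then cover less than $71\%$ at any nominal level. Finally, any merging of $K$ raw cells loses $O(\sqrt{\alpha\,\mathbb EK/n}+\mathbb EK/n)$ coverage in finite samples, and this order is optimal for $\alpha\le0.1$. Our guarantees require that unseen leaf prefixes receive the global cutoff.

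## 1 Introduction

Partition-based conformal prediction adapts interval widths by calibrating separately in different regions of the feature space. If the regions are fixed before calibration, coverage is at least $1-\alpha$ in each region, and hence marginally (Vovk et al., 2005). A poor partition then costs efficiency, but never validity.

A fixed partition can leave some regions with very few observations. LoBoost (Santos et al., 2026) therefore lets the calibration covariates choose the regions. It follows the leaves of a boosted ensemble until a cell becomes undersized, and then merges undersized cells according to the similarity of their leaf paths. Theorem 3 of Santos et al. bounds the resulting pointwise coverage error, with probability $1-\delta$, by
$$
\Omega_n(x)+\sqrt{\frac{\log(2/\delta)}{2M_n(x)}}+\frac{2}{M_n(x)}. \tag{1}
$$
Here $M_n(x)$ is the size of the group containing $x$, and $\Omega_n(x)$ measures how much the score distribution varies within that group.

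Without assumptions on the distribution, $\Omega_n(x)$ can equal one. The natural improvement of (1) would remove this term after averaging over $x$, as one can for a fixed partition. The near-nominal coverage on the benchmarks of Santos et al. makes this plausible. We show that it is impossible, and we find the best distribution-free statement that can replace it.

**Contributions.**

- **The exact worst case.** For $\alpha\le0.1$, every merging rule has marginal coverage at least $\Gamma(\alpha)-9N^{-1/3}$, where $N$ is the size threshold (Theorem 1). When $N\to\infty$ and $N=o(n)$, response-blind rules attain $\Gamma(\alpha)$ in the limit (Theorem 2). A nominal $90\%$ interval can thus cover less than half of the time.
- **Undercoverage of LoBoost with trained ensembles.** For a linear mean, heteroscedastic noise, and three boosted trees of growing depth, LoBoost undercovers under every choice of cell representatives. Under the lexicographic choice, no adjustment of $\alpha$ repairs it (Theorem 3).
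- **A finite-sample guarantee of optimal order.** The coverage loss is controlled by the number of cells before merging, with no homogeneity assumption (Theorem 4).

### 1.1 Relation to Other Work

**Partitions learned from calibration data.** Besides (1), the closest result is that of Kim et al. (2024). They design a dyadic tree that rarely changes when one observation is added, and deduce nearly nominal coverage from this stability. Their procedure has no merging step, and our examples show that size constraints give no such guarantee once cells are merged. Gupta and Ramdas (2021) justify data reuse for uniform-mass histogram binning. Ding et al. (2023) pool small classes for conformal calibration, but learn the pooling on a separate split.

**Coverage bias from overfitting.** Zeng et al. (2025) bound the coverage lost by tuning on the calibration set through uniform convergence. With one cutoff for each of $K$ fixed cells, this approach gives order $\sqrt{K/n}$. Theorem 4 allows data-dependent cells, obtains the dependence on $\alpha$, and supplies a matching lower bound. Bai et al. (2021) compute the undercoverage of quantile regression in a linear model with dimension proportional to $n$. In that regime, Gibbs et al. (2025) observe empirically that adjusting the nominal level may not restore coverage. Theorems 1 and 2 give a worst case over all distributions, with no limit on the number of cells.

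**Weakened but sharp guarantees.** The jackknife+ has worst-case coverage $1-2\alpha$ (Barber et al., 2021). Our result is the analogous statement for refine-and-merge calibration, where the worst-case miscoverage does not vanish with $\alpha$.

## 2 Background

We condition on the fitted predictor $g$. The $n$ calibration pairs $(X_i,Y_i)$ and the test pair $(X,Y)$ are i.i.d. Their scores are $S_i=|Y_i-g(X_i)|$ and $S=|Y-g(X)|$. For $C\subseteq\mathcal X$, write $P(C)=\mathbb P(X\in C)$ and $M_C=\#\{i:X_i\in C\}$.

### 2.1 Conformal Cutoffs

The cutoff $\widehat q_A$ of a group $A$ is its $\lceil(M_A+1)(1-\alpha)\rceil$-th smallest calibration score, or $+\infty$ if this rank exceeds $M_A$. The global cutoff is $\widehat q_{\mathcal X}$. Two properties follow directly from the definition.

- **(Q1)** At most $\alpha M_A$ calibration scores in $A$ exceed $\widehat q_A$.
- **(Q2)** If $M_A\to\infty$ and the fraction of scores in $A$ above $z$ stays below a constant smaller than $\alpha$, then eventually $\widehat q_A\le z$.

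### 2.2 Refinement and Aggregation

Let $g=g_0+\eta\sum_{t\le T}h_t$, and let $\ell_t(x)$ be the leaf of tree $h_t$ containing $x$. The *prefix cells* are
$$
\mathcal R_k(x)=\{x':\ell_t(x')=\ell_t(x)\text{ for all }t\le k\},\qquad 0\le k\le T.
$$
Fix a threshold $1\le N\le n$, denoted $N_{\min}$ by Santos et al. The *stopped cell* of $x$ is the first $\mathcal R_k(x)$ with fewer than $N$ calibration points, or $\mathcal R_T(x)$ if there is none. Stopped cells partition $\mathcal X$. Those containing a calibration point are the *raw cells*, and $K$ denotes their number.

An *aggregation rule* partitions the raw cells into groups and may use the entire calibration sample. It is *response-blind* if it uses only the covariates. The interval is $\widehat C(x)=[g(x)\pm\widehat q(x)]$. Here $\widehat q(x)$ is the cutoff of the group containing $x$, or the global cutoff if the stopped cell of $x$ is empty.

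We apply this *fallback* to every unseen prefix, including one that departs at a tree where the calibration points did not split. Our guarantees need this reading of LoBoost's routing step (see Section 3.2). Our counterexamples do not.

LoBoost uses a particular response-blind rule. Each raw cell $R$ is represented by one of its calibration covariates $x_R$, and
$$
d_{\mathrm{WH}}(R,R')=\sum_{t=1}^T w_t\,\mathbb I[\ell_t(x_R)\ne\ell_t(x_{R'})],\qquad w_t=\eta(\max h_t-\min h_t).
$$
While some region has fewer than $N$ points, the deepest such region (the smallest, among equally deep ones) is merged into its nearest neighbor. The merged region keeps the neighbor's representative.

This description leaves open how representatives are chosen and how distance ties are broken. We say that ties are broken *by list order* if the raw cells are ordered in advance and the first nearest region is chosen, as `argmin` does. A merged region keeps the position of its destination. In our counterexamples all raw cells have the same depth, so conventions for unequal depths play no role.

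## 3 Worst-Case Marginal Coverage

### 3.1 A Poisson Description of One Raw Cell

Consider a raw cell with expected count $\lambda$. Scan its scores from the largest down, measuring position by the expected number of observations passed. Its calibration scores then resemble the arrivals of a unit-rate Poisson process $(Z_t)$ on $[0,\lambda]$. A cutoff at position $t$ misses test mass $t/n$, but only $Z_{t-}$ calibration points.

By choosing a cell's group, an aggregation rule chooses its cutoff after seeing these arrivals, and (Q1) restricts only the number of calibration misses. Attaching a price $c$ to each calibration miss leads to
$$
G_c(\lambda)=\int_0^\lambda\mathbb E\Big(1-\frac{cZ_t}{t}\Big)_+dt-\lambda e^{-\lambda}.
$$
Lemma 1 shows that this is the expected maximum of $t-cZ_{t-}$, counted only when the cell is occupied. Define
$$
\psi(c)=\sup_{\lambda>0}\frac{G_c(\lambda)}{\lambda},\qquad
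\Psi(\alpha)=\inf_{c\ge1}\{c\alpha+\psi(c)\},\qquad
\Gamma(\alpha)=(1-\alpha)(1-\Psi(\alpha)),
$$
and
$$
\kappa=\max_{\lambda>0}\frac{1-(1+\lambda)e^{-\lambda}}{\lambda}=0.2984\ldots
$$

**Proposition 1 (Size of the coverage floor).** *For $0<\alpha\le0.1$,*
$$
\max\{0.4,\ 1-\kappa-51\alpha\}<\Gamma(\alpha)\le(1-\alpha)(1-\kappa).
$$
*Moreover, $\Gamma(0.1)<0.496$.*

Numerical evaluation, which the proofs do not use, gives $\Gamma(\alpha)\approx0.495$, $0.585$ and $0.677$ at $\alpha=0.1$, $0.05$ and $0.01$.

### 3.2 The Coverage Floor and Its Sharpness

**Theorem 1 (Distribution-free coverage floor).** *Let $0<\alpha\le0.1$. For every ensemble, distribution and aggregation rule, and all $1\le N\le n$,*
$$
\mathbb P\big(Y\in\widehat C(X)\big)\ge\Gamma(\alpha)-9N^{-1/3}.
$$

The bound does not depend on the size of the ensemble. Cells with large expected counts are difficult to overfit, while cells with small expected counts are mostly empty and receive the global cutoff. Only cells of intermediate size can do much harm.

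The fallback is essential. Let $X=0$ with probability $\varepsilon$, and otherwise let $X$ be uniform on $\{1,\dots,n^3\}$, with larger scores. Let stump $t$ isolate $\{X=t\}$, take $N=o(n)$, and pool all raw cells except $\{0\}$. If routing skipped the trees at which no calibration points were separated, unseen values of $X$ would receive the cutoff of $\{0\}$. Coverage would then be at most $\varepsilon+o(1)$.

**Theorem 2 (Exact worst case).** *Fix $0<\alpha\le0.1$, and let $N\to\infty$ with $N/n\to0$. Then*
$$
\inf\ \mathbb P\big(Y\in\widehat C(X)\big)\longrightarrow\Gamma(\alpha),
$$
*where the infimum is over ensembles, distributions and aggregation rules. The limit is unchanged if we allow only single trees, continuous conditional score distributions, and response-blind rules whose groups all have at least $N$ points. If $N\ge\log n$, we may further require the rule to be LoBoost's, with a suitable covariate-dependent way of breaking distance ties.*

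Thus ignoring the responses gives no protection in the worst case. Since the groups in Theorem 2 are large, the last two terms of (1) vanish, and the loss is due entirely to heterogeneity within groups.

## 4 Undercoverage with Ordinary Tie-Breaking

Theorem 2 uses a prescribed tree and adversarial tie-breaking. We now remove both features, at the price of a smaller loss. Suppose that a tree beyond the stopping depth splits on a variable $U\in\{1,\dots,m\}$ that sets the noise scale. LoBoost then groups raw cells by the value of $U$ at their representatives. The calibration sample of a group is biased toward this value, but test points in the same cells are not.

Fix $\lambda>0$ and $m\ge2$. Let $\zeta$ be a random sign and $\xi\sim\mathrm{Unif}[-1/4,1/4]$, independent of each other and of $X$. We use two designs.

**Prescribed design.** The covariate $X=(J,U)$ is uniform on $\{1,\dots,\lfloor n/\lambda\rfloor\}\times\{1,\dots,m\}$. There are two nonconstant trees, with leaves $\ell_1=J$ and $\ell_2=U$, and $Y=g(X)+\zeta(U+\xi)$. The threshold satisfies $\log n\le N\le pn$ for a constant $p<e^{-\lambda}/m$.

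**Trained design.** Let $m=2^r$, $d\to\infty$ and $n=\lfloor\lambda4^d\rfloor$. The covariate is uniform on $\{-1,1\}^{2d+r}$, and $U$ is the lexicographic rank of its last $r$ coordinates. The response is $Y=\theta^\top X+\zeta(U+\xi)$, with $\theta$ given in Lemma 5. The ensemble consists of three rounds of least-squares boosting over trees of depth at most $d$. It starts from the training mean, uses any fixed $\eta\in(0,1)$, and is fitted to at least $n$ independent observations. The threshold satisfies $\log n\le N=o(\sqrt n)$.

**Theorem 3 (Undercoverage of LoBoost).** *Fix $\alpha\in(0,1)$ and break distance ties by list order. In either design, averaging also over the training sample in the second,*
$$
\liminf\ \mathbb P\big(Y\notin\widehat C(X)\big)\ge B+\alpha e^{-\lambda}-\frac1m,
$$
*where $B$ depends on the representatives as follows.*

*(a) If each raw cell is represented by its lexicographically largest covariate,*
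$$B=\frac{1-(1+\lambda)e^{-\lambda}}{\lambda}.$$

*(b) If it is represented by its first observation,*
$$B=(1-e^{-\lambda})\Big(t-\frac{t^2}2\Big),\qquad t=\min\Big\{1,\frac{\alpha\lambda}{\lambda-1+e^{-\lambda}}\Big\}.$$

*(c) For every choice of representatives,*
$$B=\lambda e^{-\lambda}\Big(t-\frac{t^2}2\Big),\qquad t=\min\Big\{1,\frac{\alpha e^{-\lambda}}{(1-\alpha)\lambda}\Big\}.$$

The table gives the resulting upper bounds on limiting coverage at nominal level $0.9$. Its last column uses the benchmark threshold of Santos et al., $N=\max\{50,\lceil0.005n\rceil\}$.

| Representative | $\lambda$ | Either design, large $m$ | Prescribed design, benchmark $N$ |
|---|---|---|---|
| Lexicographically largest | 1.8 | 0.686 | 0.716 ($m=33$) |
| First observation | 0.5 | 0.799 | 0.807 ($m=121$) |
| Any rule | 0.15 | 0.858 | 0.864 ($m=172$) |

In (a), the best $\lambda$ gives $B=\kappa$ at every nominal level. Hence, as $\alpha\to0$ and $m\to\infty$, LoBoost with a trained ensemble is as bad as any aggregation rule can be. In (c), a small $\lambda$ and a large $m$ give undercoverage for every $\alpha<1/2$.

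## 5 Finite-Sample Coverage and the Number of Raw Cells

The preceding examples have a number of raw cells proportional to $n$. This is necessary for a constant loss.

**Theorem 4 (Coverage loss from merging).** *Let $\rho=\mathbb EK/n$. For every $\alpha\in(0,1)$, ensemble, distribution and aggregation rule, and all $1\le N\le n$,*
$$
\mathbb P\big(Y\notin\widehat C(X)\big)\le\alpha+4\sqrt{\alpha\rho}+7\rho.
$$
*Conversely, fix $0<\alpha\le0.1$ and $\rho_0\in(0,1]$, and let $N=o(n)$. There are examples with $K\le\rho_0n$, response-blind aggregation and all groups of size at least $N$ for which*
$$
\liminf_{n\to\infty}\mathbb P\big(Y\notin\widehat C(X)\big)\ge\alpha+\frac{\sqrt{\alpha\rho_0}+\rho_0}{200}.
$$

At most $n/N$ cells are refined at each depth, so trees with at most $L$ leaves give $\rho\le LT/N$. In particular, LoBoost is asymptotically marginally valid whenever $LT=o(N)$, whatever the value of $\Omega_n$.

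## 6 Discussion and Final Remarks

**Practical guidance.** The number of raw cells is a better diagnostic of marginal validity than the final group sizes. A low fallback rate is not sufficient: Theorem 3(a) with $\lambda=5$ and large $m$ has fallback rate below $0.7\%$ and miscoverage above $0.19$. When an exact guarantee is needed, refinement and merging can be run on the training covariates, with unmatched paths forming one more group. The partition is then fixed before calibration.

**Limitations and future work.** Our examples are worst-case constructions. They contradict neither the theorems nor the benchmark results of Santos et al., although they rule out the unconditional finite-sample guarantee mentioned in Appendix B of that paper. We establish the exact constant only for $\alpha\le0.1$, and the remainder in Theorem 1 is informative only for large $N$. The exact worst case for a fixed representative rule remains open. In particular, we do not determine whether the worst-case miscoverage of the first-observation rule vanishes with $\alpha$.

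**Final remarks.** Merging small cells stabilizes their quantiles, but it also lets each cell select a quantile using its own observations. The fallback limits the cost of this selection, and $\Gamma(\alpha)$ is the coverage that remains.

## References

- Bai, Y., Mei, S., Wang, H., and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *NeurIPS*.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49.
- Barbour, A. D., and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95.
- Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.*, 121.
- Ding, T., Angelopoulos, A. N., Bates, S., Jordan, M. I., and Tibshirani, R. J. (2023). Class-conditional conformal prediction with many classes. *NeurIPS*.
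- Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.
- Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, 40.
- Gupta, C., and Ramdas, A. (2021). Distribution-free calibration guarantees for histogram binning without sample splitting. *ICML*.
- Kim, J., O'Hagan, S., and Ročková, V. (2024). Adaptive uncertainty quantification for generative AI. arXiv:2408.08990.
- Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18.
- Santos, V. S., Coscrato, V., Cabezas, L. M. C., Izbicki, R., and Ramos, T. R. (2026). LoBoost: Model-native local conformal prediction for gradient-boosted trees. *TMLR*. arXiv:2602.22432.
- Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.
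- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Zeng, H., Liu, K., Jing, B., and Wei, H. (2025). Parametric scaling law of tuning bias in conformal prediction. *ICML*.

## Appendix A. Proofs of Theoretical Results

We first solve the one-cell Poisson problem and then prove the theorems in order. Besides standard martingale and concentration inequalities, we use the following facts.

- **(F1)** For $c,y>0$ and integers $k\ge0$, the process $t-cZ_t$ first reaches $y$ at time $y+ck$ with probability $\frac{y}{y+ck}\mathbb P(Z_{y+ck}=k)$. This is the ballot theorem (Takács, 1967).
- **(F2)** For integers $k\ge1$, $\mathbb P(Z_k\le k)\ge1/2$ (Choi, 1994). By Stirling's formula, $\sup_t\mathbb P(Z_t=k)\le(2\pi k)^{-1/2}$.
- **(F3)** The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984).
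- **(F4)** The empirical CDF of $k$ i.i.d. observations has expected uniform error at most $\sqrt{\pi/(2k)}$ (integrate the inequality of Massart, 1990).
- **(F5)** A random walk from zero whose i.i.d. steps have mean $-\varepsilon<0$ and variance one has expected supremum at most $1/(2\varepsilon)$ (Kingman, 1962).

### A.1 The One-Cell Problem

Let $W_c(\lambda)=\max_{0\le t\le\lambda}(t-cZ_{t-})$.

**Lemma 1.**

1. *For $c\ge0$, $\mathbb E[W_c(\lambda);Z_\lambda\ge1]=G_c(\lambda)$.*
2. *For $c\ge0$, $\psi(c)\ge\kappa$, with equality when $c\ge50$.*
3. *For every $\lambda$, $\mathbb E(W_1(\lambda)-0.9)_+\le\kappa\lambda$.*
4. *We have $\psi(1)<0.45$, and the supremum defining $\psi(1)$ is attained at some $\lambda\ge2$.*

*Proof.* For $c>0$ and $x\ge0$, integrate $\mathbb P(W_c(\lambda)\ge y)$ over $y>x$ using (F1), and substitute $t=y+ck$. This gives
$$
\mathbb E(W_c(\lambda)-x)_+=\int_0^\lambda\mathbb E\Big[1-\frac{cZ_t}t;\ t-cZ_t>x\Big]dt. \tag{2}
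$$
Take $x=0$ and subtract the contribution $\lambda e^{-\lambda}$ of $\{Z_\lambda=0\}$ to obtain part 1. The case $c=0$ is immediate.

On $\{Z_\lambda\ge1\}$, $W_c(\lambda)$ is at least the first arrival time, with equality if $\lambda\le c$. Hence $G_c(\lambda)\ge1-(1+\lambda)e^{-\lambda}$, with equality if $\lambda\le c$. For $c\ge1$, Doob's inequality gives $G_c(\lambda)/\lambda\le2/\sqrt\lambda$, which is below $\kappa$ when $\lambda>50$. This proves part 2.

For $c=1$, the identity $(1-k/t)\mathbb P(Z_t=k)=\mathbb P(Z_t=k)-\mathbb P(Z_t=k-1)$ shows that the integrand in (2) equals $\mathbb P(Z_t=\lceil t-x\rceil-1)$. Take $x=0.9$. The integrand vanishes on $[0,0.9]$. Its integral over $(0.9,1.9]$ is $e^{-0.9}-e^{-1.9}<0.9\kappa$. On $(1.9,2.9]$ it equals $te^{-t}<\kappa$, and afterwards it is at most $(4\pi)^{-1/2}<\kappa$ by (F2). This proves part 3.

With $x=0$, the same identity gives $G_1'(\lambda)=\mathbb P(Z_\lambda=\lfloor\lambda\rfloor)+(\lambda-1)e^{-\lambda}$. This equals $\lambda e^{-\lambda}$ on $(0,1]$ and $(2\lambda-1)e^{-\lambda}$ on $[1,2]$. Beyond $2$ it is at most $(4\pi)^{-1/2}+e^{-2}$. Thus $\psi(1)\le\sup G_1'=2e^{-3/2}<0.45$.

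The derivative increases on $(0,3/2]$, so $G_1(\lambda)/\lambda$ increases there. On $[3/2,2]$ we have $G_1'\ge3e^{-2}>G_1(2)/2$, where $G_1(2)=1+e^{-1}-5e^{-2}$. Hence $G_1(\lambda)/\lambda\le G_1(2)/2$ on $(0,2]$. The ratio is continuous and tends to zero at infinity, which proves part 4. ∎

A *cut* is a pair $(\lambda,\tau)$, where $\tau\in[0,\lambda]$ is a measurable function of the arrivals in $[0,\lambda]$ and $\tau=0$ if there are none. It need not be a stopping time. Its *gain* is $a=\mathbb E\tau/\lambda$ and its *cost* is $b=\mathbb EZ_{\tau-}/\lambda$. A *mixture* consists of finitely many cuts with positive weights summing to one. Its gain and cost are the weighted averages.

**Lemma 2 (Duality).** *For $0<\alpha\le0.1$, $\Psi(\alpha)$ is the supremum of the gain over mixtures with cost less than $\alpha$.*

*Proof.* Let $\varphi(x)$ be the supremum of the gain subject to cost at most $x$. It is bounded, concave and nondecreasing on $[0,\infty)$. Mixing with $\tau\equiv0$ shows that a strict constraint gives the same value at $\alpha$. By Lemma 1, $\sup(a-cb)=\psi(c)$ for every $c\ge0$. Therefore $\varphi(\alpha)\le c\alpha+\psi(c)$, with equality when $c$ is a supergradient of $\varphi$ at $\alpha$. It remains to show that $c<1$ does no better than $c=1$.

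Let $\lambda\ge2$ attain $\psi(1)$. Since $\mathbb E[Z_t/t;Z_t<t]=\mathbb P(Z_t<t-1)$, for $c<1$ we have
$$
G_c(\lambda)\ge G_1(\lambda)+(1-c)\int_0^\lambda\mathbb P(Z_t<t-1)\,dt.
$$
The integral over $[0,2]$ is $e^{-1}-e^{-2}>0.2$. For $t\in(j-1,j]$ with $j\ge3$, the integrand is at least $\mathbb P(Z_j\le j-2)$. This equals $4e^{-3}>0.1$ for $j=3$. For $j\ge4$ it is at least $1/2-2(2\pi j)^{-1/2}>0.1$ by (F2). Thus $\psi(c)\ge\psi(1)+0.1(1-c)$, and so $c\alpha+\psi(c)\ge\alpha+\psi(1)$. ∎

*Proof of Proposition 1.* Lemma 1 gives $\kappa\le\Psi(\alpha)\le\min\{\alpha+0.45,\ \kappa+50\alpha\}$, which implies the first claim.

For the second, take $\lambda=2.4$ and $c=1.11$. In an occupied cell, let $\gamma$ be the gap from the first arrival to the second, or to $\lambda$ if there is no second arrival. Cut at the right end of this gap if $\gamma>c$, and at the first arrival otherwise. We have $\mathbb P(\gamma>y,Z_\lambda\ge1)=e^{-y}-e^{-\lambda}$ for $0\le y\le\lambda$. Hence
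$$
b=\frac{e^{-c}-e^{-\lambda}}\lambda<0.0996,\qquad
a=\frac{1+(1+c)e^{-c}-2(1+\lambda)e^{-\lambda}}\lambda>0.449.
$$
By Lemma 2, $\Gamma(0.1)<0.9\times0.551<0.496$. ∎

### A.2 The Coverage Floor

We use two observations here and again in Section A.5.

*Conditional independence.* Whether a given family of prefix cells is the stopped partition depends only on the counts in those cells. Condition on the stopped partition and on the cell of each observation. The observations are then independent, and those in $R$ have the law of $(X,Y)$ given $X\in R$.

*Tail ranks.* Let $\bar F(q)=\mathbb P(S>q)$. Attach to a score $s$ a rank drawn uniformly from $[\mathbb P(S>s),\mathbb P(S\ge s)]$. The ranks $V,V_1,\dots,V_n$ are i.i.d. uniform, and for every $q$,
$$
S>q\ \Rightarrow\ V\le\bar F(q),\qquad V_i<\bar F(q)\ \Rightarrow\ S_i>q. \tag{3}
$$

*Proof of Theorem 1.* Fix $c\ge1$. We may assume $N\ge2$.

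*Step 1: reduction to a sum over raw cells.* For a prefix cell $C$ and $u\ge\alpha$, put
$$
\mu_C(u)=n\,\mathbb P(X\in C,\ \alpha<V\le u),\qquad k_C(u)=\#\{i:X_i\in C,\ \alpha<V_i<u\},
$$
and let $H_C=\#\{i:X_i\in C,\ V_i\le\alpha\}$. Let $u_0=\bar F(\widehat q_{\mathcal X})$, and let $u_R=\bar F(\widehat q_A)$ for a raw cell $R$ in group $A$. By (3),
$$
\mathbb P\big(Y\notin\widehat C(X)\big)\le\alpha+\mathbb E(u_0-\alpha)_++\frac1n\,\mathbb E\sum_{R:\,u_R>\alpha}\mu_R(u_R). \tag{4}
$$
By (Q1) and (3), at most $\alpha n$ ranks lie below $u_0$. Thus (F4) gives $\mathbb E(u_0-\alpha)_+\le2/\sqrt n$.

Summing (Q1) over the groups with $u_R>\alpha$, and moving the terms $\alpha H_R$ to the left, gives
$$
\sum_{R:\,u_R>\alpha}\big[k_R(u_R)+(1-\alpha)H_R\big]\le\alpha\,\#\{i:V_i>\alpha\}.
$$
Define
$$
D_C=\mathbb I[M_C\ge1]\Big(\sup_{u\in[\alpha,1]}\{\mu_C(u)-ck_C(u)\}-c(1-\alpha)H_C\Big)_+,
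$$
so that $0\le D_C\le nP(C)$. The last term of (4) is then at most
$$
c\alpha(1-\alpha)+\frac1n\,\mathbb E\sum_{R\text{ raw}}D_R. \tag{5}
$$
This bound no longer involves the aggregation rule.

*Step 2: one fixed cell.* Fix $C$ and replace its binomial count by a Poisson count with the same mean. By (F3), this changes $\mathbb ED_C$ by at most $nP(C)^2$. In the Poisson model, the values $\mu_C(V_i)$ with $X_i\in C$ and $V_i>\alpha$ form a unit-rate process on $[0,\mu]$, where $\mu=\mu_C(1)$. This process is independent of $H_C$.

Given $H_C=0$, Lemma 1 bounds the mean of $D_C$ by $G_c(\mu)\le\psi(c)\mu$. Given $H_C\ge1$, we have $D_C\le(W_1(\mu)-0.9)_+$, whose mean is at most $\kappa\mu\le\psi(c)\mu$. In the original model, therefore,
$$
\mathbb ED_C\le\psi(c)\mu_C(1)+nP(C)^2. \tag{6}
$$

*Step 3: small raw cells.* Let $\Lambda=N^{2/3}$. Call a prefix cell *small* if $nP(C)\le\Lambda$, and *large* otherwise. The root is large. The small cells with a large parent form a deterministic disjoint family $\mathcal F$. By (6),
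$$
\sum_{C\in\mathcal F}\mathbb ED_C\le\psi(c)(1-\alpha)n+\Lambda.
$$
Every small raw cell outside $\mathcal F$ descends from some $C\in\mathcal F$ with $M_C\ge N$. By Markov's inequality, these raw cells contribute at most $\sum_{C\in\mathcal F}nP(C)\,\mathbb P(M_C\ge N)\le n\Lambda/N$ in expectation.

*Step 4: large raw cells.* Since $c\ge1$,
$$
D_R\le(nP(R)-M_R)_++\sup_u\big\{M_R\,\mathbb P(\alpha<V\le u\mid X\in R)-k_R(u)\big\}.
$$
By conditional independence and (F4), the supremum has conditional mean at most $3\sqrt{M_R}$. There are at most $n/\Lambda$ large raw cells, so Cauchy–Schwarz bounds the sum of these terms by $3n/\sqrt\Lambda$.

The first terms sum to at most
$$
n\int\max_{C\ni x,\ C\text{ large}}\Big|1-\frac{M_C}{nP(C)}\Big|\,P(dx).
$$
For fixed $x$, the ratios $M_C/(nP(C))$ along the decreasing chain of large cells form a martingale, because each count is a binomial thinning of the previous one. This martingale has mean one and final variance at most $1/\Lambda$. Doob's inequality bounds the expected maximum by $2/\sqrt\Lambda$.

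Combining these bounds with (4) and (5), the miscoverage is at most
$$
\alpha+(1-\alpha)\{c\alpha+\psi(c)\}+\frac2{\sqrt n}+\frac\Lambda n+\frac\Lambda N+\frac5{\sqrt\Lambda}.
$$
The last four terms sum to at most $9N^{-1/3}$. Taking the infimum over $c\ge1$ completes the proof. ∎

### A.3 Attaining the Floor

**Lemma 3 (Occupancy averages).** *Consider a diverging number of disjoint cells of equal probability $p_n$, with $np_n\to\lambda\in(0,\infty)$. Suppose their observations carry i.i.d. marks with a fixed law. Let $\phi$ be a measurable function of the list of marks in a cell, bounded by a polynomial in its length. Then the average of $\phi$ over the cells converges in $L^2$ to its mean for a list of $\mathrm{Poisson}(\lambda)$ length.*

*Proof.* The counts of two cells have bounded moments of all orders and converge in total variation to independent Poisson variables. Thus the mean of $\phi$ converges, its variance stays bounded, and its covariance between two cells tends to zero. ∎

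**Lemma 4 (Realizing a mixture).** *Take a mixture of cuts $(\lambda_j,\tau_j)$ with weights $\pi_j$, gain $a$ and cost $b<\alpha$. Let $0\le\beta<\alpha$, $\varepsilon>0$ and $N=o(n)$. There are single trees, distributions with continuous conditional score laws, and response-blind rules with all groups of size at least $N$ such that*
$$
\liminf_{n\to\infty}\mathbb P\big(Y\notin\widehat C(X)\big)\ge\beta+(1-\beta)a-\varepsilon.
$$
*If $\beta=0$, then $K\le n\sum_j\pi_j/\lambda_j$. If $N\ge\log n$, the rule can be LoBoost's with suitable tie-breaking.*

*Proof.* We group cells by their desired cutoff. The difficulty is that every group must then have a fraction of calibration misses below $\alpha$. We arrange this by shifting the scores of different leaves by different offsets.

*Step 1: the distribution.* Fix integers $H>m$. For each $j$ and each offset $o\in\{1,\dots,H\}$, create $\lfloor(1-\beta)\pi_jn/(H\lambda_j)\rfloor$ *regular* leaves that share the mass $(1-\beta)\pi_j/H$ equally. If $\beta>0$, add $n^2$ *rare* leaves that share the mass $\beta$ equally.

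The covariate consists of the leaf and an independent $U\sim\mathrm{Unif}(0,1)$. With an independent $\xi\sim\mathrm{Unif}(0,1)$ and a random sign, set $Y=g(X)\pm S$, where
$$
S=m+o-\lceil mU\rceil+\xi\ \text{ in regular leaves},\qquad S=m+H+\xi\ \text{ in rare leaves}.
$$
Since $T=1$, the raw cells are the occupied leaves.

*Step 2: the groups.* In a regular leaf of type $j$, evaluate $\tau_j$ at the points $\lambda_jU_i$ of that leaf. Put $I=\lfloor m\tau_j/\lambda_j\rfloor$ and give the leaf the label $z=m+o-I$. Within this leaf, almost surely, $S>z$ if and only if $U<I/m$.

For each $z\in\{m+1,\dots,H\}$, pool the occupied leaves with label $z$ into a group $A_z$. Pool all remaining raw cells into one more group. This uses only covariates.

For such a $z$, each value $I\in\{0,\dots,m\}$ corresponds to exactly one admissible offset, namely $o=z-m+I$. Apply Lemma 3 to each pair $(j,o)$ and sum over $j$ and $I$. With $v=(1-\beta)/H$, we obtain
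$$
\frac{M_{A_z}}n=v+o_p(1),\qquad\frac{\#\{i:X_i\in A_z,\ S_i>z\}}n\le vb+o_p(1).
$$
Likewise, the test mass of $\{X\in A_z,\ S>z\}$ is at least $v(a-1/m)-o_p(1)$. By (Q2), $\widehat q_{A_z}\le z$ with probability tending to one, and then all this mass is missed.

*Step 3: the fallback.* Only rare leaves have scores above $m+H$. Since $\beta<\alpha$, (Q2) gives $\widehat q_{\mathcal X}\le m+H$ with probability tending to one. At most $n$ of the $n^2$ rare leaves are occupied. The limiting miscoverage is therefore at least
$$
\beta+(1-\beta)\Big(1-\frac mH\Big)\Big(a-\frac1m\Big).
$$
Choose $m$, and then $H$, large.

*Step 4: the size constraint.* Every group, including the extra one, contains a positive limiting fraction of the sample. All groups thus have at least $N$ points with probability tending to one. On the exceptional event, pool everything.

If $N\ge\log n$, the bound $\mathbb P(\mathrm{Bin}(n,p)\ge N)\le(enp/N)^N$ and a union bound show that all leaves are undersized with probability tending to one. All regions are equidistant under $d_{\mathrm{WH}}$. Break ties by sending the selected region to the first other region of its intended group, and arbitrarily if there is none.

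Within an intended group, only the first remaining region can then consist of several raw cells. The others are undersized, so merging continues until the intended group is a single region. This region has at least $N$ points and is never selected again. LoBoost thus returns the intended groups with probability tending to one. ∎

*Proof of Theorem 2.* Theorem 1 gives the lower bound on coverage. For the upper bound, apply Lemma 4 with $\beta$ close to $\alpha$ and, by Lemma 2, $a$ close to $\Psi(\alpha)$. The miscoverage bound approaches $\alpha+(1-\alpha)\Psi(\alpha)=1-\Gamma(\alpha)$. ∎

### A.4 Trained Ensembles and List-Order Ties

In the trained design, divide the coordinates into consecutive blocks $I_1,I_2,I_3$ of sizes $d,d,r$. Fix $I_1'\subset I_1$ of size $d-r$, and let $\gamma=(1-\eta)^{1/4}$.

**Lemma 5 (The fitted trees).** *Let $20d\,\theta_j$ equal $1,\gamma,\gamma^2,\gamma^3$ on $I_1'$, $I_1\setminus I_1'$, $I_2$, $I_3$, respectively. With probability tending to one, the leaves of the three fitted trees are the subcubes that fix the coordinates in $I_1$, in $I_2$, and in $I_1'\cup I_3$, respectively. On the same event, $w_1>w_2$, $w_3>0$ and $\sup_x|g(x)-\theta^\top x|<1/4$.*

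*Proof.* Let $f_0(x)=\theta^\top x$. Obtain $f_{t+1}$ from $f_t$ by multiplying its $d$ largest coefficients by $1-\eta=\gamma^4$. For $t=0,1,2$, the affected coordinates are the three sets in the statement. At each of these steps, the $d$-th and $(d+1)$-th largest squared coefficients differ by at least $c_\eta/d^2$, for some $c_\eta>0$.

Let $\delta=2^{-d/4}$, and let $f_t(C)$ be the mean of $f_t$ on a subcube $C$. There are at most $3^{2d+r}$ subcubes fixing at most $d$ coordinates, and each has expected training count at least $n2^{-d}$. The noise is bounded and conditionally centered. By the Chernoff and Hoeffding inequalities, the following hold for all these subcubes and all $t\le2$, except with probability $3^{2d+r}\exp(-\Omega(2^{d/2}))$:

- the empirical mass of $C$ is $P(C)(1+O(\delta))$;
- the empirical mean of $f_t(X)+Y-\theta^\top X$ on $C$ is $f_t(C)+O(\delta)$.

Let $g_t$ be the predictor after $t$ rounds. On this event we show by induction that $f_0-g_t=f_t+O(\delta)$ uniformly. This holds for $t=0$, since the training mean is $O(\delta)$.

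The next least-squares tree maximizes the sum over its leaves of the empirical mass times the squared mean residual. The term of a leaf $C$ is $P(C)\{f_t(C)^2+O(\delta)\}$. Each split reveals a fresh uniform sign. Writing $\theta_{t,j}$ for the coefficients of $f_t$, orthogonality of martingale increments therefore gives
$$
\sum_CP(C)f_t(C)^2=\sum_CP(C)\sum_{j\text{ fixed in }C}\theta_{t,j}^2.
$$

Compare any tree with the tree that fixes the $d$ leading coordinates. Their common leaves cancel, and the remaining leaves of each tree partition the same set $E$. The empirical advantage of the leading-coordinate tree is thus at least $P(E)\{c_\eta/d^2-O(\delta)\}$. For large $d$, this is positive unless $E$ is empty. Hence that tree is selected, with leaf values $f_t(C)+O(\delta)$, and the induction continues.

Up to errors $O(\delta)$, it follows that $w_1\ge\eta\gamma/10$, $w_2=\eta\gamma^2/10$, $w_3\ge\eta\gamma^4/10$ and $\sup|f_0-g_3|\le3/20$. ∎

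*Proof of Theorem 3.* In the trained design, condition on a training sample for which the conclusion of Lemma 5 holds. Call a value of $X_{I_1}$ a *row* and a value of $(X_{I_1},X_{I_2})$ a *cell*. In the prescribed design there is one row, and a cell is a value of $J$. In both designs, cells have expected count $\lambda+o(1)$, the mark $U$ is uniform and independent of the cell, and $|S-U|<1/2$.

*Step 1: the groups returned by LoBoost.* The *class* $u$ of a row consists of its occupied cells whose representative has mark $u$. With probability tending to one, every cell has fewer than $N$ points, by the binomial bound used in Lemma 4.

With probability tending to one, every class also contains at least $N$ singleton cells, whose representatives are forced. In the prescribed design this follows from Lemma 3 and $p<e^{-\lambda}/m$. In the trained design, first let the sample size be $\mathrm{Poisson}(n)$. The number of singletons in a class is then binomial with mean $(1+o(1))2^d\lambda e^{-\lambda}/m$. It falls below $N=o(2^d)$ with probability $\exp(-\Omega(2^d))$. Conditioning on sample size $n$ costs a factor $O(\sqrt n)$, and there are only $m2^d$ classes.

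On these events every row is refined, and the raw cells are exactly the occupied cells. In the trained design, two raw cells in the same class are at distance $w_2$. Cells in different classes are at distance $w_2+w_3$ if they share a row, and at least $w_1>w_2$ otherwise. In the prescribed design, the distances are $w_1$ within a class and $w_1+w_2$ between classes.

An undersized region always has another region in its class, so it is merged into the first such region in list order. As in Step 4 of Lemma 4, the final groups are exactly the classes.

*Step 2: the fallback.* Empty cells have total mass $e^{-\lambda}+o_p(1)$. Let $k$ be the largest integer with $k/m<\alpha$. By (Q2), the global cutoff is at most $m-k+1/2$ with probability tending to one. Empty cells therefore contribute at least $e^{-\lambda}(\alpha-1/m)$ to the limiting miscoverage. It remains to show that occupied cells contribute at least $B-(1-e^{-\lambda})/m$.

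*Step 3: part (a).* All calibration marks in class $u$ are at most $u$, so its cutoff is at most $u+1/2$. A test point is thus missed whenever its mark exceeds all calibration marks in its cell. If there are $k\ge1$ such marks, this has probability
$$
\frac1m\sum_{u=1}^m\Big(\frac{u-1}m\Big)^k\ge\frac1{k+1}-\frac1m.
$$
The claim follows from $\mathbb E[(Z_\lambda+1)^{-1};Z_\lambda\ge1]=\{1-(1+\lambda)e^{-\lambda}\}/\lambda$.

*Step 4: parts (b) and (c).* Let $k$ be the largest integer with $k/m<t$, and put $k_u=\min\{k,m-u\}$. In class $u$, call a mark *high* if it exceeds $m-k_u$. No representative is high. We apply Lemma 3 within a row, dividing all counts by the number of cells in the row.

In (b), the size of class $u$ converges to $\lambda/m$. Its number of high marks converges to
$$
(\lambda-1+e^{-\lambda})\frac{k_u}{m^2}<\frac{\alpha\lambda}m.
$$

In (c), the singletons supply $\lambda e^{-\lambda}/m+o_p(1)$ marks that are not high. Every high mark in the class shares a cell with a mark $u$. The number of such pairs converges to $\lambda^2k_u/m^2$, and
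$$
(1-\alpha)\frac{\lambda^2k_u}{m^2}<\alpha\,\frac{\lambda e^{-\lambda}}m.
$$

In both cases the fraction of high marks stays below a constant smaller than $\alpha$, with probability tending to one. The counts used here have the same law in every row, so the expected fraction of exceptional rows vanishes. In the other rows, (Q2) shows that a test point in class $u$ is missed with probability at least
$$
\frac{k_u}m\ge\min\Big\{t,\,1-\frac{u-1}m\Big\}-\frac1m.
$$
The average of this bound over $u$ is at least $\int_0^1\min\{t,v\}\,dv-1/m=t-t^2/2-1/m$. Each class occupies a limiting fraction $(1-e^{-\lambda})/m$ of its row in (b), and at least $\lambda e^{-\lambda}/m$ in (c). This gives the stated values of $B$. ∎

### A.5 The Finite-Sample Bound

*Proof of Theorem 4.* The first step uses the usual conformal device of adding the test point to the sample, together with the leave-one-out argument behind the missing-mass estimate of Good (1953).

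*Step 1: stopped counts approximate cell masses.* Run the refinement on all $n+1$ covariates with threshold $N+1$, and call the resulting stopped cells *augmented*. This construction is symmetric in the observations. Along the path of the test point, every count and the threshold have both increased by one. Its augmented cell therefore equals its ordinary stopped cell. Averaging over which of the $n+1$ observations is the test point gives
$$
\mathbb E\sum_{R\text{ stopped}}\frac{P(R)^2}{M_R+1}=\frac1{n+1}\,\mathbb E\sum_{\substack{C\text{ augmented}\\\text{and occupied}}}P(C)\le\frac1{n+1}. \tag{7}
$$

The fallback probability $\phi$ is the probability that the test point is alone in its augmented cell. By symmetry, each calibration point is alone with the same probability. The ordinary stopped partition refines the augmented one, so such a calibration point is also alone in its raw cell. Hence $\phi\le\rho$.

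Put $\widetilde p_R=(M_R+1)/(n+1)$ and $\chi=\sum_{R\text{ raw}}(P(R)-\widetilde p_R)^2/\widetilde p_R$. Expanding the square and using (7),
$$
\mathbb E\chi\le1-2(1-\phi)+(1+\rho)\le3\rho. \tag{8}
$$

*Step 2: overfitting within raw cells.* Let $t_R$ be the probability that a new score in $R$ exceeds the cutoff assigned to $R$. Let $j_R$ be the number of calibration scores in $R$ that exceed it. By (Q1), $\sum_Rj_R\le\alpha n$.

Form tail ranks using the score law within $R$. Given the stopped partition and the cell memberships, they are i.i.d. uniform. Write $U_{(i)}$ for their order statistics, with $U_{(M_R+1)}=1$. By (3), $t_R\le U_{(j_R+1)}$.

Let $E_i$ be the partial sums of i.i.d. standard exponentials. The vector $(U_{(i)})$ has the law of $(E_i/E_{M_R+1})$, and these ratios are independent of their denominator. Jensen's inequality and (F5) give, conditionally and for every $\varepsilon>0$,
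$$
\mathbb E\max_i\{(M_R+1)U_{(i)}-(1+\varepsilon)i\}\le\mathbb E\sup_{i\ge0}\{E_i-(1+\varepsilon)i\}\le\frac1{2\varepsilon}.
$$
Let $Q=\sum_{R\text{ raw}}\widetilde p_Rt_R$ and $v=\alpha+\rho$. Summing over raw cells gives $\mathbb EQ\le(1+\varepsilon)v+\rho/(2\varepsilon)$. Optimizing $\varepsilon$,
$$
\mathbb EQ\le v+\sqrt{2\rho v}\le\big(\sqrt v+\sqrt{\rho/2}\big)^2.
$$

*Step 3: the upper bound.* Since $t_R^2\le t_R$, Cauchy–Schwarz gives $\sum_RP(R)t_R\le Q+\sqrt{\chi Q}$. By (8), the miscoverage is at most
$$
\phi+\mathbb EQ+\sqrt{3\rho\,\mathbb EQ}\le\rho+v+(\sqrt2+\sqrt3)\sqrt{\rho v}+\sqrt{3/2}\,\rho\le\alpha+4\sqrt{\alpha\rho}+7\rho.
$$

*Step 4: the lower bound.* Let $\lambda=10/\rho_0$ and $s=\alpha\lambda$. If $s<1$, cut at the first arrival. This cut has $b=0$ and $\lambda a>0.99$.

If $s\ge1$, use $\tau=s\,\mathbb I[Z_s\le s,\ Z_\lambda\ge1]$. Then $\lambda b=s\,\mathbb P(Z_s\le s-1)<s$, and
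$$
\lambda(a-b)=s\,\mathbb P(Z_s=\lfloor s\rfloor)-se^{-\lambda}\ge0.14\sqrt s.
$$
Indeed, Chebyshev's inequality puts mass at least $3/4$ on at most $5\sqrt s$ integers, so the mode has probability at least $0.15/\sqrt s$.

In either case $b<\alpha$ and $\lambda(a-b)\ge0.14\max\{1,\sqrt s\}$. Mix this cut with $\tau=\lambda\,\mathbb I[Z_\lambda\ge1]$, which has gain $1-e^{-\lambda}$ and cost one. A weight of at most $\alpha\le0.1$ on the latter brings the cost arbitrarily close to $\alpha$ from below. The gain of the mixture exceeds its cost by at least
$$
\frac{\max\{1,\sqrt s\}}{8\lambda}\ge\frac{\sqrt{\alpha\rho_0}+\rho_0}{160}.
$$
Lemma 4 with $\beta=0$ gives the claimed examples, with $K\le n/\lambda\le\rho_0n$. ∎
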